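# Total Concurvity in Additive Models with Periodic Measurement Errors and Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With validation data, the variables of an additive model can be selected by regressing the response on groups of calibrated basis functions, one group for each mismeasured covariate. We ask how much a single group can fit. We work on the $p$-dimensional torus, with $p\ge2$ fixed and independent additive errors. The design density is a small random Fourier perturbation of a positive trigonometric polynomial, and its marginals have smoothness $\alpha>p-1/2$.

For Gaussian errors and almost every such design, the group of any one covariate, relevant or not, spans a dense subspace of the square-integrable functions of all $p$ surrogates. For errors of polynomial order $a$, this happens if and only if $a\ge\alpha$.

We then take Gaussian errors, a known Sobolev ball of smoothness $r>1/2$, $n$ primary observations and at least $n^\gamma$ validation observations, $\gamma>0$. For almost every design, the selection threshold for a component of fixed shape has exact order $(\log n)^{-p(r+\alpha)/2}$, and the minimax estimation rate is $(\log n)^{-pr/2}$. The latter is the $p$-th power of the classical deconvolution rate. The lower bounds use binary responses.

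**Keywords:** additive models, concurvity, component selection, measurement errors, random matrices, validation data

## 1. INTRODUCTION

Let a response $Y$ depend on covariates $X=(X^1,\dots,X^p)$ through

$$Y=f(X)+\varepsilon,\qquad f(x)=\mu+\sum_{s=1}^p f_s(x^s),\tag{1}$$

where some of the $f_s$ may vanish. The primary data $\{(Y_i,W_i)\}_{i=1}^n$ contain a surrogate $W$ in place of $X$. Independent validation data $\{(X_i,W_i)\}_{i=n+1}^{n+m}$ describe the measurement error. Yin and Liu calibrate each basis function $\phi_\ell(X^s)$, replacing it by an estimate of

$$\psi_{s\ell}(W)=E[\phi_\ell(X^s)\mid W].$$

They then choose among the $p$ groups by a group Lasso, tuned by GCV or BIC.

Without measurement error, the groups are well separated. If the design density is bounded away from zero and infinity, centered components satisfy $E(\sum_s f_s)^2\ge c\sum_s Ef_s^2$ (Stone 1985). This rules out concurvity, the nonparametric form of collinearity (Buja, Hastie and Tibshirani 1989), and it underlies the selection theory of Huang, Horowitz and Wei (2010). A calibrated basis function, however, depends on all $p$ surrogates. This raises the question studied here: **what does the calibrated group of one covariate span?**

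For univariate regression with normal errors, Fan and Truong (1993) found the optimal rate $(\log n)^{-r/2}$. Han and Park (2018) and Lee, Han and Park (2018) treated additive and partially linear additive models, with the univariate deconvolution rate as the benchmark for a component. Nghiem and Potgieter (2019) proposed a selection method based on simulation and extrapolation. Ben-Moshe, D'Haultfœuille and Lewbel (2017) showed that additivity allows other covariates to serve as instruments for identification. Hall and Horowitz (2005) and Chen and Reiss (2011) obtained rates for conditional moment equations whose degree of ill-posedness is assumed.

The closest ideas concern completeness. Chen, Chernozhukov, Lee and Newey (2014) and Andrews (2017) showed that conditional expectation operators are generically injective when the operator, or the joint law, may vary freely. Chen and Santos (2018) related dense range to the absence of local overidentification. Those genericity results do not cover a fixed law of independent errors, and they give no rates.

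In this paper the error law is fixed and only the design is perturbed. We prove that one group typically spans everything, a property we call *total concurvity*, and we find the error smoothness at which it begins. For Gaussian errors it has two opposite effects. Selection becomes much harder than under a uniform design, because an irrelevant covariate can imitate a relevant one. Estimation becomes easier than univariate deconvolution, by a power of $\log n$ that grows with $p$. We determine both orders exactly, and to our knowledge both are new.

Section 2 gives the notation and a procedure, Section 3 the results, and Section 4 their limitations. Proofs are in the Appendix.

## 2. VARIABLE SELECTION VIA CALIBRATED MOMENTS

Fix $p\ge2$ and identify $[0,1)^p$ with the torus. For $k\in\mathbb Z^p$, put $e_k(x)=\exp(2\pi \mathrm i\,k\cdot x)$ and $|k|=\max_s|k_s|$, and let $|k|_2$ be the Euclidean norm. Write $h[k]=\int h\,e_{-k}$ for Fourier coefficients, $\|h\|$ for the Lebesgue $L^2$ norm, and $\Pi_D$ for the projection onto frequencies $|k|\le D$. Set

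$$\|h\|_r^2=\sum_k(1\vee|k|)^{2r}|h[k]|^2 .$$

A function is additive exactly when its coefficients vanish off the coordinate axes. We center components by $\int f_s=0$ and put $S(f)=\{s:f_s\ne0\}$. For known $r>1/2$ and $L>0$, let $\mathcal F$ be the set of real additive functions with $\|f\|_r\le L$.

Write $Th(W)=E[h(X)\mid W]$, and let $\|\cdot\|_W$ be the norm of $L^2(W)$. Take $\phi_\ell(x)=\exp(2\pi \mathrm i\ell x)$, and let $\mathcal M_s$ be the closed span of $\{\psi_{s\ell}:\ell\in\mathbb Z\}$ in $L^2(W)$. This is the closure of $\{Tg:g\in L^2(X^s)\}$, so it does not depend on the basis.

Our upper bounds use the identities $E[Ye_{-k}(W)]=E[f(X)e_{-k}(W)]$. Fourier moments of this kind go back to Bierens (1982), and minimum distance over a compact class to Newey and Powell (2003). Let $N=\min(n,m)$ and $\lambda_N=N^{-1/2}\log N$, and define

$$\Delta(g)^2=\sum_{|k|\le\log N}e^{-|k|_2^2}\Big|\frac1n\sum_{i\le n}Y_ie_{-k}(W_i)-\frac1m\sum_{i>n}g(X_i)e_{-k}(W_i)\Big|^2 .$$

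The estimator and the selected set are

$$\hat f\in\arg\min_{g\in\mathcal F}\Delta(g),\qquad \hat S=\Big\{s:\min_{g\in\mathcal F,\ g_s=0}\Delta(g)>\lambda_N\Big\}.\tag{2}$$

These $p+1$ convex programs use neither the error law nor the design density.

## 3. THEORETICAL RESULTS

The following conditions are in force unless we say otherwise.

**Assumption 1.** The two samples are independent and i.i.d., and $(X,W)$ has the same law in both. Also $f\in\mathcal F$, $E(\varepsilon\mid X,W)=0$ and $E(\varepsilon^2\mid X,W)\le1$.

The *binary model*, in which $P(Y=\pm1\mid X,W)=\{1\pm f(X)\}/2$, satisfies the conditions on $\varepsilon$ whenever $\sup|f|\le1$.

**Assumption 2.** $W=X+U$ modulo 1, where $X,U^1,\dots,U^p$ are independent. The errors are either *Gaussian*, with $U^s\sim N(0,\sigma^2)$ and $\sigma>0$, or *of order* $a>0$, with $|E\phi_\ell(U^s)|\asymp(1+|\ell|)^{-a}$ for every $s$.

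**Assumption 3.** The density of $X$ is

$$q=q_0+\eta\sum_{k\ne0}|k|^{-\tau}\xi_ke_k,\qquad \tau>p.\tag{3}$$

Here $q_0$ is a strictly positive trigonometric polynomial with integral one, and $\xi_{-k}=\bar\xi_k$. Taking one $k$ from each pair $\pm k$, the real and imaginary parts of the $\xi_k$ are i.i.d., symmetric and bounded, with variance $1/2$. The amplitude $\eta$ is any number in $(0,\eta_0]$, where $\eta_0$ depends only on $p$, $q_0$, $\tau$ and the bound on $\xi_k$.

The design is drawn once and then held fixed. "Almost every design" refers to this draw. Put

$$\alpha=\tau-\tfrac12 .$$

Almost surely, the marginal densities have a finite Sobolev norm of every order below $\alpha$, but not of order $\alpha$. Constants $c,C$ may depend on the fixed parameters, including $\eta$, but not on the draw.

**Theorem 3.1.** *For almost every design, the following hold.*

*(a) If the errors are Gaussian, or of order $a\ge\alpha$, then $\mathcal M_1=\dots=\mathcal M_p=L^2(W)$.*

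*(b) If the errors are of order $a<\alpha$, then $E[\cos(2\pi X^t)\mid W]\notin\mathcal M_s$ for all $t\ne s$.*

*Moreover, for Gaussian errors, the conclusion of (a) holds on a dense $G_\delta$ subset of all strictly positive $C^\infty$ densities.*

The operator $T$ is injective here, so $f$ is identified. Nevertheless, in case (a), all nonempty models have the same infimum of population least-squares risk. For Gaussian errors the imitation is also very fast.

**Theorem 3.2.** *Let the errors be Gaussian. For almost every design, the following holds for all large $J$, all $s$ and all real $F\in L^2([0,1)^p)$. There is a real trigonometric polynomial $g$ in $x^s$ alone, with integral zero and degree at most $J$, such that*

$$\|TF-Tg\|_W\le C\exp(-cJ^{2/p})\|F\|,\qquad \|g\|\le CJ^{\alpha}\|F\| .$$

This affects the usual model comparisons even when the calibration is exact. Let $\mathrm{RSS}_S$ be the residual sum of squares from the unpenalized regression of $Y$ on a constant and the real and imaginary parts of $\psi_{s\ell}(W)$, for $s\in S$ and $1\le\ell\le k_n$. Put $\mathrm{BIC}(S)=\log \mathrm{RSS}_S+2k_n|S|\log n/n$.

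**Corollary 3.3.** *Let the errors be Gaussian and $f$ nonconstant. Suppose $k_n/(\log n)^{p/2}\to\infty$ and $k_n/n\to0$. For almost every design, with probability tending to one, $\mathrm{BIC}(\{t\})<\mathrm{BIC}(S)$ for every $t$ and every $S$ with $|S|\ge2$.*

Thus, for the customary $k_n\asymp n^{1/(2r+1)}$, BIC prefers any single irrelevant covariate to a true model with two or more components.

Selection remains possible because the imitating function is rough. To state the threshold, define

$$\rho_n=(\log n)^{-p(r+\alpha)/2},\qquad \|h\|_*=\sum_k(1\vee|k|)^{-\tau}|h[k]| .$$

**Theorem 3.4.** *Let the errors be Gaussian. For almost every design, the following hold.*

*(a) If $m\ge n^\gamma$ for a fixed $\gamma>0$, then, uniformly under Assumption 1,*

$$P\big(\{s:\|f_s\|_*\ge C\rho_n\}\subseteq\hat S\subseteq S(f)\big)\to1 .$$

*(b) Let $n$ be large, $m$ arbitrary and $s\ne t$. Suppose $\|f\|_r\le L/2$, $\sup|f|\le1/2$ and $\|f_s\|\le c\rho_n$. Then there is a function $g$ of $x^t$ such that $f'=f-f_s+g$ lies in $\mathcal F$, $\sup|f'|\le1$, and the laws of the data in the binary models for $f$ and $f'$ are within $1/n$ in total variation.*

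For $f_s=\theta_nF$ with any fixed shape $F\ne0$, both norms in the theorem are constant multiples of $|\theta_n|$. The selection threshold is therefore $|\theta_n|\asymp\rho_n$, and knowing the law of $(X,W)$ does not lower it. Under the uniform design, by contrast, (2) selects the same component once $|\theta_n|/\lambda_N\to\infty$. When $m\asymp n$, an arbitrarily small fixed perturbation of the design thus turns a nearly parametric threshold into a logarithmic one.

For estimation, the same perturbation helps.

**Theorem 3.5.** *Let the errors be Gaussian.*

*(a) For almost every design, if $m\ge n^\gamma$ for a fixed $\gamma>0$, then, uniformly under Assumption 1,*

$$P\big(\|\hat f-f\|\le C(\log n)^{-pr/2}\big)\to1 .$$

*(b) For every design, all validation sizes $m$ and every estimator $\tilde f_s$,*

$$\liminf_{n\to\infty}\ \sup_f P\big(\|\tilde f_s-f_s\|\ge c(\log n)^{-pr/2}\big)\ge\tfrac12,$$

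*where the supremum is over binary models with $f\in\mathcal F$.*

*(c) The bound in (b) holds with the larger radius $c(\log n)^{-r/2}$ in two cases: when the design is uniform and $m$ is arbitrary; and when $m=0$, $\sigma$ is known, and the probability includes the draw of the unknown design (3).*

Validation data are therefore worth more here than knowledge of the error law. They reveal the fine structure of $q$, and multiplication by $q$ moves high frequencies of $f_s$ to low frequencies that survive the error.

**Remark 3.6.** If $\sigma$ and $\tau$ are known, a variant of (2) satisfies Theorems 3.4(a) and 3.5(a) as soon as $m/(\log n)^{p(r+\tau)}\to\infty$. It uses only the $X_i$ of the validation sample.

## 4. DISCUSSION

One count explains both rates. Gaussian errors leave about $M=(\log n)^{p/2}$ Fourier coefficients of $fq$ visible. For a typical design these give of order $M$ independent linear measurements of the univariate components. Components can then be resolved up to frequency of order $M$, and any one component can reproduce all the measurements by using somewhat higher frequencies.

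The results have three limitations.

- They are asymptotic for fixed $p$ and $\eta$, and the constants deteriorate as $\eta\to0$.
- The upper bounds also hold for unwrapped Gaussian errors, since $W$ can be reduced modulo 1. Total concurvity and the lower bounds are proved only for periodic errors.
- The lower bounds let the law of $\varepsilon$ depend on $X$. If $\varepsilon$ is known to be independent of $X$, higher conditional moments of $Y$ are informative, and we make no optimality claim for that smaller model.

## 5. REFERENCES

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Ben-Moshe, D., D'Haultfœuille, X. and Lewbel, A. (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. *J. Econometrics* 200.

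Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34; arXiv:2201.05142.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33.

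Han, K. and Park, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *Ann. Statist.* 46.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38.

Lee, E. R., Han, K. and Park, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statist. Sinica* 28.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Nghiem, L. and Potgieter, C. (2019). Simulation-selection-extrapolation: estimation in high-dimensional errors-in-variables models. *Biometrics* 75.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Yin, Z. and Liu, F. The source article, on two-stage group Lasso selection in nonparametric additive models with measurement errors and validation data.

## 6. APPENDIX

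### 6.1. Preliminaries

For $D\ge1$, put $w_D(k)=(D\vee|k|)^{-\tau}$ and $\|h\|_{(D)}=\sum_kw_D(k)|h[k]|$, so that $\|h\|_{(1)}=\|h\|_*$. We have

$$\sum_l w_1(l)\,w_D(k+l)\le Cw_D(k).\tag{4}$$

Indeed, $w_1$ is summable, so the sum is at most $CD^{-\tau}$. It is also at most $Cw_1(k)$, because one of $|l|$ and $|k+l|$ is at least $|k|/2$.

By (4) with $D=1$, the functions $u$ with $\sup_k|u[k]|/w_1(k)<\infty$ form a Banach algebra, after rescaling the norm. It contains $1/q_0$, and $q-q_0$ has norm $O(\eta)$. Choose $\eta_0$ so small that $q\ge q_0/2$ and the Neumann series for $1/q$ converges in this algebra, uniformly over the draw. Then (4) gives

$$\|hq\|_{(D)}\asymp\|h\|_{(D)}\quad\text{uniformly in }D\ge1.\tag{5}$$

Let $\kappa_k=Ee_{-k}(U)$, and let $K$ denote convolution with the law of $U$. The density $Kq$ of $W$ is bounded above and below, and $Th=K(hq)/Kq$. Also $E[h(X)e_{-k}(W)]=\kappa_k(hq)[k]$. For Gaussian errors $\kappa_k=\exp(-2\pi^2\sigma^2|k|_2^2)$, so

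$$\Pi_D(hq)=0\quad\Longrightarrow\quad\|Th\|_W\le Ce^{-2\pi^2\sigma^2D^2}\|h\|.\tag{6}$$

Consider binary models for $f$ and $f'$ under the same design, with $\sup|f|\le1/2$ and $\sup|f'|\le1$. The validation data have the same law in both. One primary observation has $\chi^2$ divergence $E[(Tf'-Tf)^2/\{1-(Tf)^2\}]$. By Pinsker's inequality, the total variation distance between the two laws of the data satisfies

$$\mathrm{TV}\le\sqrt n\,\|T(f'-f)\|_W.\tag{7}$$

We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), which extends Bandeira, Boedihardjo and van Handel (2023). We have bounded their parameter $\sigma_*$ by $v$.

**Theorem A.** *Let $Z=A_0+\sum_i\zeta_iA_i$, where the $A_i$ are Hermitian $d\times d$ matrices and the $\zeta_i$ are independent real variables with mean zero and variance one. Let $Z_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where the $s_i$ are free standard semicircular elements. Put $\Sigma^2=\|\sum_{i\ge1}A_i^2\|$, let $v^2$ be the operator norm of the covariance matrix of the entries of $Z$, and suppose $\|\zeta_iA_i\|\le R$. For $y\ge0$, with probability at least $1-2de^{-y}$, every eigenvalue of $Z$ is within*

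$$C\{(v\Sigma)^{1/2}(\log d)^{3/4}+vy^{1/2}+R^{1/3}\Sigma^{2/3}y^{2/3}+Ry\}$$

*of the spectrum of $Z_{\rm free}$. Here $C$ is universal.*

**Lemma 6.1.** *Fix $b\in(0,1]$ and $c_0>0$. Let $\mathcal K\subseteq\{|k|\le D\}$, and let $\mathcal J$ be a finite set of frequencies on the axes, disjoint from $\mathcal K$. Let $G=(b_{kj}\xi_{k-j})_{k\in\mathcal K,\,j\in\mathcal J}$, with deterministic $b_{kj}\in[b,1]$. Denote the two dimensions of $G$ by $\nu\ge\nu'$, and suppose that $\nu\ge c_0D^2$ and $\nu$ is large. With probability at least $1-6\nu^{-3}$, we have $\|G\|\le3\sqrt\nu$ and, if $\nu'\le b^2\nu/16$, all $\nu'$ singular values of $G$ are at least $b\sqrt\nu/2$.*

*Proof.* Taking the adjoint if necessary, assume that $G$ has $\nu$ rows. Write $G=\sum_i\zeta_iB_i$, where the $\zeta_i$ are the standardized real and imaginary parts of the $\xi_u$.

We have $E\xi_u\bar\xi_{u'}=1\{u=u'\}$, and each difference $u=k-j$ occurs at most once in any row or column. Hence $\|B_i\|\le C$. Moreover, $\sum B_i^*B_i$ is diagonal with entries in $[b^2\nu,\nu]$, and $\sum B_iB_i^*$ is diagonal with entries at most $\nu'$. Since $j$ lies on an axis and $|k|\le D$, each $u$ occurs at most $p(2D+1)$ times in the whole matrix.

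Stack $G$ on top of $\beta I_{\nu'}$ to form $G_\beta$. Apply Theorem A with $y=4\log\nu$ to

$$Z=\begin{pmatrix}0&G_\beta\\G_\beta^*&0\end{pmatrix}.$$

Here $d\le3\nu$, $\Sigma^2\le\nu$ and $R\le C$. Each row of the entry covariance matrix has $O(D)$ nonzero entries, each of modulus at most one, so $v^2\le CD\le C\sqrt\nu$. The distance in Theorem A is therefore at most $\delta=C\nu^{3/8}\log\nu$, whatever the value of $\beta$. Take $\beta=2\delta$.

As in the papers just cited, realize $s_i=\Lambda_i+\Lambda_i^*$ by creation operators on Fock space, with $\Lambda_i^*\Lambda_{i'}=1\{i=i'\}$. Then $G_{\rm free}=V_1+V_2$, where $V_1=\sum B_i\otimes\Lambda_i$ and $V_2=\sum B_i\otimes\Lambda_i^*$. Since $V_1^*V_1=\sum B_i^*B_i\otimes1$ and $V_2V_2^*=\sum B_iB_i^*\otimes1$,

$$(b\sqrt\nu-\sqrt{\nu'})\|z\|\le\|G_{\rm free}z\|\le2\sqrt\nu\,\|z\|.$$

A nonzero spectral point of $Z_{\rm free}$ has its square in the spectrum of $G_{\rm free}^*G_{\rm free}+\beta^2$. Its modulus therefore lies in $[b\sqrt\nu-\sqrt{\nu'},\,2\sqrt\nu+\beta]$.

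A singular value $x$ of $G$ gives the eigenvalue $(x^2+\beta^2)^{1/2}$ of $Z$. This exceeds $\delta$, so it lies within $\delta$ of a *nonzero* spectral point of $Z_{\rm free}$. Thus $b\sqrt\nu-\sqrt{\nu'}-3\delta\le x\le2\sqrt\nu+3\delta$. Since $\delta=o(\sqrt\nu)$, the lemma follows. ∎

**Lemma 6.2.** *There are an integer $C_1$ and a constant $c_1>0$ such that, for almost every design, the following hold for all large integers $D$. Put $M_D=\lfloor c_1D^p\rfloor$.*

*(i) Let $M=C_1D^p$, and let $\mathcal J_s$ consist of the $j$ on the $s$-th axis with $M<j_s\le2M$. For every $s$, the matrix $A=(q[k-j])_{|k|\le D,\,j\in\mathcal J_s}$ satisfies $\|A^*z\|\ge cM^{-\alpha}\|z\|$ for all $z$.*

*(ii) If $h$ is additive and of degree at most $M_D$, then*

$$\|\Pi_D(hq)\|^2\ge cD^p\sum_jw_D(j)^2|h[j]|^2 .$$

*(iii) If $M=2^iM_D$ with $i\ge0$, and $h$ is additive with frequencies in $M<|j|\le2M$, then $\|\Pi_D(hq)\|\le CM^{-\alpha}\|h\|$.*

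*Proof.* Recall that $(hq)[k]=\sum_jq[k-j]h[j]$, and put $b=6^{-\tau}$. In each case below, $|k-j|$ exceeds the degree of $q_0$ when $D$ is large, so $q_0$ contributes nothing.

In (i) and (iii), $M\ge2D$ for large $D$ because $p\ge2$. Hence $M/2\le|k-j|\le3M$, and the matrix equals $\eta(M/2)^{-\tau}G$ with $G$ as in Lemma 6.1. For (i), take $C_1\ge16\cdot3^p/b^2$. For (iii), note that $\nu\asymp M$. Both bounds follow from $M^{-\tau}\sqrt M=M^{-\alpha}$.

For (ii), keep only the rows whose coordinates all lie in $[D/2,D]$. There are at least $(D/2)^p$ of them. An axis frequency $j$ has a zero coordinate, so $|k-j|\ge\max(D/2,\,|j|-D)$. Therefore

$$(D\vee|j|)/3\le|k-j|\le2(D\vee|j|).$$

The matrix is thus $\eta3^\tau G\,\mathrm{diag}(w_D(j))$, with $G$ as in Lemma 6.1. It has $2pM_D+1$ columns, and the lower bound of that lemma applies if $c_1$ is small.

The failure probabilities sum to at most $C\sum_D\sum_{i\ge0}(2^iD^2)^{-3}<\infty$. The Borel–Cantelli lemma finishes the proof. ∎

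From now on, "almost every design" means a design satisfying Lemma 6.2.

**Lemma 6.3.** *Let $D$ be large and $M=M_D$. Let $h$ be additive with $\|h\|_r\le2L$, and put $\delta=\|\Pi_D(hq)\|+M^{-r-\alpha}$. Then $\|h\|\le CM^\alpha\delta$ and $\|h\|_*\le C\delta$.*

*Proof.* Summing Lemma 6.2(iii) over dyadic blocks gives $\|\Pi_D\{(h-\Pi_Mh)q\}\|\le CM^{-r-\alpha}$. Part (ii), applied to $\Pi_Mh$, then gives

$$M\sum_{|j|\le M}w_D(j)^2|h[j]|^2\le C\delta^2.\tag{8}$$

Since $w_D(j)\ge M^{-\tau}$ in this sum, $\|\Pi_Mh\|\le CM^\alpha\delta$. Also $\|h-\Pi_Mh\|\le2LM^{-r}$. This proves the first bound.

There are $2pM+1$ axis frequencies with $|j|\le M$. Apply Cauchy–Schwarz, using (8) for these frequencies and $\|h\|_r\le2L$ for the others. This gives

$$\|h\|_{(D)}\le C\delta+C\Big(\sum_{\ell>M}\ell^{-2\tau-2r}\Big)^{1/2}\le C\delta .$$

Finally, $w_1(k)=w_D(k)$ for $|k|>D$. Two uses of (5) yield

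$$\|h\|_*\le C\|hq\|_{(1)}\le C\|\Pi_D(hq)\|+C\|hq\|_{(D)}\le C\delta.\qquad∎$$

### 6.2. Proof of Theorem 3.1

(a) Let $v\in L^2(W)$ be orthogonal to $\mathcal M_s$, and put $H(x)=Ev(x+U)$. Then $H[k]=\bar\kappa_kv[k]$. Since $|\kappa_k|\le C(1+|k|)^{-\alpha}$, we have $\|H\|_\alpha<\infty$. Since $\alpha>p/2$, also $\sum_k|H[k]|<\infty$. Orthogonality says that $(Hq)[j]=0$ for every $j$ on the $s$-th axis.

Let $M=C_1D^p$. Split $H$ by frequency into three parts, and consider the contribution of each to the zero vector $((Hq)[j])_{j\in\mathcal J_s}$.

- The part with $|k|\le D$ contributes $A^*(H[k])_{|k|\le D}$, of norm at least $cM^{-\alpha}\|\Pi_DH\|$.
- The part with $D<|k|\le M/2$ contributes norm at most $CM^{-\alpha}\sum_{|k|>D}|H[k]|$, because $|q[j-k]|\le CM^{-\tau}$ there.
- The rest contributes norm at most $C\|H-\Pi_{M/2}H\|=o(M^{-\alpha})$, by Bessel's inequality.

Thus $\|\Pi_DH\|\to0$ as $D\to\infty$, so $H=0$. No $\kappa_k$ vanishes, so $v=0$.

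(b) Let $u(x)=\cos(2\pi x^t)$, let $q_s$ be the density of $X^s$, and put

$$H(x)=u(x)\,q_s(x^s)-\int uq\,dx^{-s},$$

where the integral is over all coordinates except $x^s$. The coefficients of $H$ vanish unless $|k_t|\le1$ and all coordinates other than $k_s,k_t$ are zero. They are $O((1+|k_s|)^{-\tau})$.

Since $2\tau-2a>1$, the numbers $v[k]=H[k]/\bar\kappa_k$ define a real $v\in L^2(W)$ with $E[v(W)\mid X]=H(X)$. As $E[H(X)\mid X^s]=0$, this $v$ is orthogonal to $\mathcal M_s$. However,

$$E[v(W)\,Tu(W)]=E[q_s(X^s)\operatorname{Var}\{u(X)\mid X^s\}]>0 .$$

For the last assertion, fix $s$, $k$ and an integer $i\ge1$. Consider the positive continuous densities for which $\|Tg-e_k\|<1/i$ for some trigonometric polynomial $g$ in $x^s$. This set is open in the uniform norm. By (a) it contains almost every design (3), and hence a partial sum of its series. That partial sum is within $C\eta$ of $q_0$ in $C^\ell$ if $\tau>p+\ell$. Since $q_0$ and $\ell$ are arbitrary and $\eta$ can be arbitrarily small, the set is dense among positive $C^\infty$ densities. Apply Baire's theorem to these countably many sets. ∎

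### 6.3. Proofs of Theorem 3.2 and Corollary 3.3

Let $D$ be the largest integer with $2C_1D^p\le J$. By Lemma 6.2(i), the system $Az=((Fq)[k])_{|k|\le D}$ has a solution with $\|z\|\le CJ^\alpha\|F\|$. Put $g=\operatorname{Re}\sum_{j\in\mathcal J_s}z_je_j$. The functions $F$ and $q$ are real, and $\Pi_D$ commutes with taking real parts, so $\Pi_D\{(F-g)q\}=0$. Now (6) proves the theorem, with the factor $J^\alpha$ absorbed by reducing $c$.

For the corollary, write the response vector as $z+e$, where $z_i=Tf(W_i)$. Given the $W_i$, the $e_i$ are independent and centered, with bounded variances. Also $\|e\|^2/n$ converges to a positive limit, because $f$ is nonconstant and $X$ has full support given $W$.

For nonempty $S$, let $P_S$ be the least-squares projection. It depends only on the $W_i$ and has rank $O(k_n)$, so $E\|P_Se\|^2=O(k_n)$. Theorem 3.2 with $F=f$ gives

$$E\|(I-P_S)z\|^2\le Cn\exp(-ck_n^{2/p})\to0 .$$

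The cross term $e^{T}(I-P_S)z$ has second moment at most a constant times this quantity. Hence $\mathrm{RSS}_S=\|e\|^2+O_P(k_n)$, and

$$\mathrm{BIC}(S)-\mathrm{BIC}(\{t\})=\frac{k_n}{n}\{2(|S|-1)\log n+O_P(1)\}.\qquad∎$$

### 6.4. Proofs of Theorems 3.4(a) and 3.5(a) and of Remark 3.6

The population version of $\Delta$ is given by

$$\Delta_0(g)^2=\sum_{|k|\le\log N}e^{-|k|_2^2}\big|\kappa_k\{(f-g)q\}[k]\big|^2 .$$

Let $a_k$ be the centered primary sample mean of $Ye_{-k}(W)$, and $a_{kj}$ the centered validation sample mean of $e_j(X)e_{-k}(W)$. By Cauchy–Schwarz, $\sup_{g\in\mathcal F}|\Delta(g)-\Delta_0(g)|\le\zeta$, where

$$\zeta^2=2\sum_ke^{-|k|_2^2}\Big\{|a_k|^2+L^2\sum_{j\text{ on the axes}}(1\vee|j|)^{-2r}|a_{kj}|^2\Big\}.$$

Since $r>1/2$, we have $E\zeta^2\le C/N$. So $\zeta\le\lambda_N$ with probability tending to one, uniformly under Assumption 1. We work on this event.

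First, $\Delta(f)\le\lambda_N$. It follows that $\hat S\subseteq S(f)$ and $\Delta(\hat f)\le\lambda_N$.

Next, let $g\in\mathcal F$ satisfy $\Delta(g)\le\lambda_N$, so that $\Delta_0(g)\le2\lambda_N$. For $D=\lfloor c_2\sqrt{\log N}\rfloor$, with $c_2$ small and $N$ large,

$$\|\Pi_D\{(f-g)q\}\|\le2\lambda_N\exp\{p(\tfrac12+2\pi^2\sigma^2)D^2\}\le N^{-1/4}.$$

As $M_D\asymp(\log n)^{p/2}$, Lemma 6.3 gives

$$\|f-g\|\le C(\log n)^{-pr/2},\qquad\|f-g\|_*\le C\rho_n.\tag{9}$$

Taking $g=\hat f$ proves Theorem 3.5(a). If $s\notin\hat S$, we can take $g$ with $g_s=0$, and then $\|f_s\|_*\le\|f-g\|_*\le C\rho_n$. Enlarging $C$ proves Theorem 3.4(a).

Under the uniform design, $g_s=0$ implies $\Delta_0(g)\ge e^{-|j|^2/2}\kappa_j|f[j]|$ for each fixed $j\ne0$ on the $s$-th axis and all large $N$. This proves the comparison made after Theorem 3.4.

For Remark 3.6, take $D=\lfloor c_2\sqrt{\log n}\rfloor$, replace $\lambda_N$ by $\rho_n$, and use

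$$\Delta(g)^2=\sum_{|k|\le D}\Big|\frac1{n\kappa_k}\sum_{i\le n}Y_ie_{-k}(W_i)-\frac1m\sum_{i>n}g(X_i)e_{-k}(X_i)\Big|^2 .$$

Now $\Delta_0(g)=\|\Pi_D\{(f-g)q\}\|$. The same calculation gives $E\zeta^2\le CD^p(n^{-1/2}+m^{-1})=o(\rho_n^2)$, and Lemma 6.3 again yields (9). ∎

### 6.5. Proof of Theorem 3.4(b)

Apply Theorem 3.2 to $F=f_s$ and the covariate $X^t$, with $J=\lceil C_2(\log n)^{p/2}\rceil$. If $C_2$ is large, then $\|T(f_s-g)\|_W\le n^{-2}$. Also

$$\|g\|_r\le CJ^{r+\alpha}\|f_s\|\le L/2$$

when the constant $c$ in the statement is small. Hence $f'\in\mathcal F$.

By Cauchy–Schwarz, splitting $f_s$ at frequency $J$,

$$\sup|g|+\sup|f_s|\le CJ^{1/2}(\|g\|+\|f_s\|)+CJ^{1/2-r}\le CJ^{1/2-r}\to0 .$$

Thus $\sup|f'|\le1$ for large $n$, and (7) completes the proof. ∎

### 6.6. Proof of Theorem 3.5(b) and (c)

Choose $D\asymp\sqrt{\log n}$ with $e^{-2\pi^2\sigma^2D^2}\le n^{-2}$.

(b) Put $J=(2D+1)^p$. The real trigonometric polynomials in $x^s$ with integral zero and degree at most $J$ form a space of dimension $2J$. The condition $\Pi_D(hq)=0$ imposes at most $J$ real linear constraints. So it has a solution with $\|h\|=LJ^{-r}$. This $h$ belongs to $\mathcal F$, and $\sup|h|\le CJ^{1/2-r}\to0$.

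By (6) and (7), the laws of the data under $f=0$ and $f=h$ are $o(1)$ apart in total variation. Under one of them, any estimator has error at least $\|h\|/2\asymp(\log n)^{-pr/2}$ with probability at least $1/2-o(1)$.

(c) Put $J=2D+1$ and $h=\sqrt2LJ^{-r}\cos(2\pi Jx^s)$. Under the uniform design $\Pi_D(hq)=0$, and the preceding argument applies.

Now let $m=0$ and let $q$ be drawn as in (3). Form $q'$ by reversing the sign of every $\xi_k$ with $|k|>D$. Then $q'$ has the same distribution as $q$. Once $D$ exceeds the degree of $q_0$,

$$\Pi_Dq=\Pi_Dq',\qquad\Pi_D(hq)=\Pi_D(-hq').$$

In the binary model for $(h,q)$, the pair $(Y,W)$ has density $K(q+yhq)(w)/2$ for $y=\pm1$. This differs from the density for $(-h,q')$ only at frequencies $|k|>D$, and hence by at most $Cn^{-2}$ in $L^2$. The laws of the two primary samples are therefore within $C/n$ in total variation.

Averaging over $q$ shows that the laws of the data under $f=h$ and $f=-h$ are within $C/n$. Since $\|h\|\asymp(\log n)^{-r/2}$, the same two-point argument finishes the proof. ∎
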